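# Telling Spurious from Genuine Factors: An Exact Power Bound for Gaussian Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Onatski and Wang showed that principal components make $n$ independent random walks of length $T$ look like a factor model with stationary errors. We determine how well any test based on the demeaned data can separate the two in a Gaussian benchmark. The factor model has at most $r$ factors of unrestricted shape and strength. Its errors are independent AR(1) processes with a common root $\rho$ and a common unknown variance. If $r\to\infty$ and $r=o(\min\{n,T\})$, the largest power that a level-$\alpha$ test of the factorless hypothesis can guarantee is

$$\Phi\left(\frac{nT^4(1-\rho)^4}{128\,r^4}-z_\alpha\right)+o(1).$$

The least favourable factors span a random subspace of low-frequency waves. A test with Hodrick–Prescott frequency weights attains the bound for all $\rho$ at once. The separation rate $1-\rho\asymp r/(n^{1/4}T)$ also holds for fixed $r$.

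KEY WORDS: Spurious factors, panel unit roots, maximin power, random projections, Hodrick–Prescott filter.

## 1 Introduction

A few principal components often explain most of the variation in a nonstationary panel and leave residuals that look stationary. One reading is that common factors carry all the unit roots, as in Bai (2004) and Banerjee et al. (2017). Onatski and Wang (2018), henceforth OW, give a rival reading. When the series are independent random walks, the principal components converge to cosines, and three of them explain about 83% of the variation. Dickey–Fuller tests on the residuals then reject far too often.

Several remedies are available. OW suggest comparing estimates in levels with estimates in differences. He and Zhang (2023) build tests from the shape of the scree plot. One could also recalibrate the Dickey–Fuller critical values. Other recent work extends the phenomenon to functional data (Nie et al., 2026) or avoids it by extracting cyclical components first (Hamilton et al., 2026). To our knowledge, none of this work determines how much the best possible remedy can achieve.

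This paper gives the answer for Gaussian panels. We test independent random walks against models with at most $r$ factors and stationary AR(1) errors, where $r$ is small relative to $n$ and $T$. We do not assume that the factors are strong, since OW show that a steep scree plot in levels is no evidence of strength. The difficulty of the problem is governed by

$$\kappa=n^{1/4}T(1-\rho)/r. \tag{1}$$

For diverging $r$, we construct factor models against which no level-$\alpha$ test has asymptotic power above $\Phi(\kappa^4/128-z_\alpha)$. We also give a test that reaches this power against every model in the class.

One consequence concerns errors that revert to their mean many times in the sample, so that $T(1-\rho)\to\infty$. A model with such errors can be asymptotically indistinguishable from factorless data if and only if $r/n^{1/4}\to\infty$. In that case the same data are compatible with no factors at all and with factors that account for nearly all the variation.

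The closest earlier bounds come from the panel unit root literature. With a fixed number of factors that are strong in the sense of Bai and Ng (2004), Wichert et al. (2024) derive the power envelope at distance $n^{-1/2}T^{-1}$ from unity. With incidental linear trends, Moon et al. (2007) find the distance $n^{-1/4}T^{-1}$. A linear trend is one factor of known shape, so their work anticipates our exponent of $n$. The new elements here are attainability with arbitrary unknown factors, the linear dependence on $r$, and the exact power function. Zhu (2019) proves impossibility results without strong factors for other inference problems, with serially independent errors.

Our methods draw on several sources. The test uses the cosine transforms of Müller and Watson (2008). It belongs to the family of quadratic covariance tests studied by Chen et al. (2010) and Cai and Ma (2013), and with optimized weights by Butucea and Zgheib (2016). The passage from a second moment to exact optimality follows the idea of small subgraph conditioning (Janson, 1995). The main new step is to find the least favourable prior under a rank constraint.

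Section 2 states the main theorem. Section 3 explains the construction and treats fixed $r$. Section 4 discusses the scope of the results. Proofs are in the Appendix.

## 2 Setting and main results

Consider the $n$-dimensional process

$$X_t=X_0+\Lambda F_t+e_t,\qquad e_t=\rho e_{t-1}+\sigma w_t,\qquad t=1,\dots,T, \tag{2}$$

where $\Lambda$ is $n\times r$ and $F=(F_1,\dots,F_T)'$ is $T\times r$. The hypotheses are

$$H_0:\ \Lambda=0,\ \rho=1;\qquad\qquad H_1(\rho):\ \Lambda,F\text{ arbitrary, with root }\rho\in(0,1).$$

**Assumption A1.** *The $w_t$ are i.i.d. $N(0,I_n)$. The scale $\sigma>0$ is unknown under both hypotheses. The parameters $X_0,\Lambda,F$ are nonrandom, and $e_t$ is stationary when $\rho<1$.*

**Assumption A2.** *$r\ge1$ and $r/\min\{n,T\}\to0$.*

Random factors and loadings that are independent of $e$ are covered by conditioning. Like OW, we work with demeaned data. A test is therefore any possibly randomized function of the first differences. Its *guaranteed power* at $\rho$ is the infimum of its rejection probability over $H_1(\rho)$. For fixed $\alpha\in(0,1)$, let $\Pi(\rho)$ be the supremum of the guaranteed power over all tests of level $\alpha$.

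We now define the optimal test. Put $N=T-1$, and for $1\le k,l<N$ let

$$Y_k=\sqrt{\frac2N}\sum_{t=1}^{N}(X_{t+1}-X_t)\cos\frac{\pi k(t-1/2)}{N},\qquad S_{kl}=\frac1nY_k'Y_l .$$

Let $K=\lfloor N/2\rfloor$, and let $\hat\tau$ be the average of $S_{kk}$ over $K<k<N$. For $k\le K$ define

$$\psi(u)=\frac{1}{1+\pi^4u^4/64},\qquad \psi_k=\psi(k/r),\qquad h_k=\sqrt{\psi_k(1-\psi_k)},\qquad \eta=\sum_{k\le K}h_k^2 .$$

With all indices running up to $K$, the statistic is

$$Q=\frac{n}{2\eta\hat\tau^2}\left[\sum_{k\ne l}h_kh_l\Big(S_{kl}^2-\frac{S_{kk}S_{ll}}{n}\Big)+r^{1/4}\sum_kh_k^2\Big((S_{kk}-\hat\tau)^2-\frac{2\hat\tau^2}{n}\Big)\right]. \tag{3}$$

Under $H_0$ the $Y_k$ are i.i.d. $N(0,\sigma^2I_n)$, so the law of $Q$ involves no unknown parameter. The *$Q$ test* rejects when $Q$ exceeds the $1-\alpha$ quantile of that law.

**Theorem 1.** *Let $\Phi$ be the standard normal distribution function, let $z_\alpha=\Phi^{-1}(1-\alpha)$, and define $\kappa$ by (1). Suppose that A1 and A2 hold and that $r\to\infty$. Then, uniformly in $\rho\in(0,1)$:*

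*(i) every test of size at most $\alpha+o(1)$ has guaranteed power at most $\Phi(\kappa^4/128-z_\alpha)+o(1)$;*

*(ii) the $Q$ test has guaranteed power at least $\Phi(\kappa^4/128-z_\alpha)-o(1)$.*

*In particular, $\Pi(\rho)=\Phi(\kappa^4/128-z_\alpha)+o(1)$.*

Part (i) requires size control only at Gaussian random walks. It therefore applies to every procedure that is valid under OW's more general assumptions, even one that is told the value of $\rho$. Letting $\alpha$ decrease to zero gives a statement about estimating the number of factors. If an estimator consistently returns zero on factorless data and $\kappa$ stays bounded, then it also returns zero, with probability tending to one, along some sequence of models in $H_1(\rho)$.

The weights have a familiar form. At low frequencies $\omega=\pi k/T$, the number $\psi_k$ is asymptotically the gain of the Hodrick and Prescott (1997) trend filter with smoothing parameter $T^4/(64r^4)$. Moreover,

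$$\int_0^\infty\psi(u)\,du=1,\qquad\int_0^\infty\psi(u)^2\,du=\frac34,\qquad h_k=\frac{\pi^2k^2}{8r^2}\,\psi_k . \tag{4}$$

The filter thus has asymptotically $r$ degrees of freedom, one for each factor. The squared weight $h_k^2$ is the product of its trend gain and its cycle gain.

At the 5% level, the limiting power reaches one half when $\kappa\approx3.81$. Table 1 converts this into roots for four of the panel sizes considered by OW.

| $(n,T)$ | $r=3$ | $r=5$ | $r=8$ |
|---|---|---|---|
| $(60,52)$ | 0.921 | 0.868 | 0.789 |
| $(243,83)$ | 0.965 | 0.942 | 0.907 |
| $(86,220)$ | 0.983 | 0.972 | 0.955 |
| $(128,710)$ | 0.995 | 0.992 | 0.987 |

Table 1: The root at which $\Phi(\kappa^4/128-z_{0.05})=1/2$. The entries evaluate the limit formula. They are neither simulations nor finite-sample bounds.

## 3 Factors that imitate a factorless panel

This section addresses three questions. Which factor models are hardest to detect? What remains true when $r$ is fixed? How many factors are needed to conceal clear mean reversion?

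### 3.1 The least favourable factors

The discussion in this subsection is informal. Write

$$a=(1-\rho)^2/\rho,\qquad \mu_k=4\sin^2\frac{\pi k}{2N}.$$

If $\sigma^2=\rho$, a differenced AR(1) series has covariance $I_N-D$. The eigenvectors of $D$ are sinusoids, and its eigenvalues are close to $a/(a+\mu_k)$. Mean reversion thus creates a deficit of low-frequency variance. Factors with independent standard normal loadings add $R=\Delta F\,\Delta F'$ to this covariance. The task is to fill the deficit $D$ with a positive semidefinite matrix $R$ of rank $r$.

OW observe that trigonometric functions act like factors in a panel of random walks. This suggests taking $R$ to be the best rank-$r$ approximation of $D$. For bounded $\kappa$, that choice leaves a discrepancy with $n\|R-D\|_F^2$ of order $\kappa^4r$. The direction of the discrepancy is known, so it becomes visible once $\kappa\gg r^{-1/4}$.

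It is better to draw $R$ at random with $ER\approx D$. The discrepancy has the same order of magnitude, but it now points in an unknown direction among roughly $r^2$. It then stays hidden until $\kappa$ is of order one.

The exact constant depends on how the $r$ available dimensions are shared among the frequencies. The optimal choice rescales the projection on the span of $r$ Gaussian vectors with covariance $D^2$. That projection assigns frequency $k$ a share close to $\psi_k$, which explains the weights in (3).

### 3.2 A fixed number of factors

The first construction above gives a bound for every sample size. Together with the $Q$ test, it shows that the rate in Theorem 1 does not require $r\to\infty$.

**Proposition 2.** *Suppose that A1 holds.*

*(i) For all $n$, all $1\le r\le T-2$ and all $\rho\in(0,1)$,*

$$\Pi(\rho)\le\alpha+a\Big(\frac n8\sum_{k=r}^{T-2}\mu_k^{-2}\Big)^{1/2}.$$

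*(ii) Suppose that A2 also holds. If $\kappa\to0$, then $\Pi(\rho)\to\alpha$. If $\kappa\to\infty$, then the guaranteed power of the $Q$ test tends to one.*

For example, take $(n,T)=(243,83)$ and $r=8$, the largest number of factors in OW's empirical illustration. The sum in (i) is below 390. Hence no 5% test can guarantee power above 34% at $\rho=0.95$.

### 3.3 Concealing mean reversion

Call the errors *concealable* if one can choose roots with $T(1-\rho)\to\infty$, scales $\sigma$, and random $(\Lambda,F)$ independent of $e$, with the following property. The total variation distance between the law of the demeaned data and its law for independent standard Gaussian random walks tends to zero.

**Corollary 3.** *Under A1 and A2, the errors are concealable if and only if $r/n^{1/4}\to\infty$. In every concealing model, $\|e-\bar e\|_F^2/\|X-\bar X\|_F^2\to0$ in probability, where bars denote time averages.*

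## 4 Discussion and conclusion

OW trace the confusion between spurious and genuine factors to particular procedures. Theorem 1 shows how much of it remains under the best procedure. Up to a factor of order $n^{1/4}$ gained from pooling, the number of mean reversions $T(1-\rho)$ must exceed the number of factors that the researcher is willing to entertain.

The bound does not conflict with the faster rate available under strong-factor assumptions. Our least favourable factors can dominate the data in levels, but they are not pervasive in differences. The faster rate relies on excluding such factors.

Three restrictions should be kept in mind. First, the exact constant is proved only when $r$ diverges and is small relative to $n$ and $T$. Second, attainability uses Gaussian errors with a common root and variance. The $Q$ test shows that the bound is sharp, and we do not claim that it is robust to heterogeneity. Third, rejecting $H_0$ does not establish that the errors are stationary, because factors may coexist with integrated errors. The upper bound on power also applies to tests of that larger null, but it need not be sharp for them.

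## 5 Appendix

Below, $C$ and $c$ are positive constants that may change from line to line. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the spectral and Frobenius norms. We use four known facts.

**(F1)** (de Jong, 1987, Proposition 3.2.) Let $W=\sum_{k<l}W_{kl}$, where $W_{kl}=W_{lk}$ is a function of the $k$-th and $l$-th of a collection of independent variables and has zero conditional mean given either one. Suppose that the sums over distinct indices of $EW_{kl}^4$, of $EW_{kl}^2W_{kj}^2$ and of $EW_{ij}W_{jk}W_{kl}W_{li}$ are all $o((\operatorname{Var}W)^2)$. Then $W/\sqrt{\operatorname{Var}W}\Rightarrow N(0,1)$.

**(F2)** (Meckes, 2019, Chapter 5.) If $O$ is uniform on $SO(m)$ with $m\ge3$, and $f$ is $\ell$-Lipschitz in $\|\cdot\|_F$, then $E\exp(f(O)-Ef(O))\le\exp(C\ell^2/m)$.

**(F3)** (Davidson and Szarek, 2001, Theorem II.13.) For $q\le m$, all singular values of an $m\times q$ standard Gaussian matrix lie within $\sqrt q+y$ of $\sqrt m$ with probability at least $1-2e^{-y^2/2}$.

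**(F4)** (Eckart–Young.) If a diagonal matrix has $j$ entries that are at least $x\ge0$, its squared Frobenius distance from any matrix of rank at most $q$ is at least $(j-q)x^2$.

### 5.1 Eigenstructure of the differenced errors

**Lemma 4.** *(i) If $\rho<1$ and $\sigma^2=\rho$, each row of $\Delta e$ has covariance $I_N-D$. The eigenvalues $\delta_1\ge\dots\ge\delta_N$ of $D$ satisfy*

$$\frac{a}{a+\mu_k}\le\delta_k\le\frac{a}{a+\mu_{k-1}}.$$

*(ii) Under $H_1(\rho)$, conditionally on $(e_1,e_T)$,*

$$Y_k=A_k+\sqrt{s_k}\,g_k,\qquad s_k=s(\mu_k),\qquad s(\mu)=\frac{\sigma^2\mu}{\rho(a+\mu)}. \tag{5}$$

*Here the $g_k$ are i.i.d. $N(0,I_n)$, and the $A_k$ are fixed vectors spanning a space of dimension at most $r+2$. Under $H_0$, (5) holds with $A_k=0$ and $a=0$.*

**Proof.** Differencing the autocovariances $\rho^{1+|j|}/(1-\rho^2)$ gives $D_{st}=\frac{1-\rho}{1+\rho}\rho^{|s-t|}$. Hence $D^{-1}=I_N+\mathcal L/a$, where $\mathcal L$ is tridiagonal with diagonal $(2-\rho,2,\dots,2,2-\rho)$ and off-diagonal entries $-1$. Replacing both corner entries by 1 gives a matrix with eigenvalues $\mu_{k-1}$. Replacing them by 2 gives eigenvalues $4\sin^2(\pi k/(2N+2))\le\mu_k$. Monotonicity of eigenvalues proves (i).

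Given its endpoints, the interior of a row of $e$ is Gaussian with precision $\sigma^{-2}\rho(aI+\mathcal L_0)$. Here $\mathcal L_0$ is the $(N-1)$-dimensional tridiagonal matrix with diagonal entries $2$ and off-diagonal entries $-1$. Its eigenvalues are $\mu_k$, with eigenvectors $(\sqrt{2/N}\sin(\pi kt/N))_{t<N}$.

The conditional mean of a row is linear in its two endpoints, with the same coefficients in every row. So $e$ is a matrix of rank at most two plus a remainder that vanishes at both ends. By summation by parts, the $k$-th cosine transform of the differenced remainder is $\sqrt{\mu_k}$ times its $k$-th sine coefficient. This gives (5). The claim for $H_0$ follows from orthonormality of the cosines. □

### 5.2 Proof of Theorem 1

Consider any sequence of arrays of the form (5). Since $Q$ is scale invariant, we normalize $E\hat\tau=1$. For $k\le K$ put $d_k=1-s_k$, and define the $K\times K$ matrices

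$$\mathcal R=\big(\sqrt{h_kh_l}\,A_k'A_l/n\big)_{k,l},\qquad\mathcal D=\operatorname{diag}(h_kd_k),\qquad\mathcal E=\mathcal R-\mathcal D .$$

The noncentrality of $Q$ will turn out to be

$$\nu_*=\frac{n}{2\eta}\Big[\|\mathcal E\|_F^2+(r^{1/4}-1)\sum_k\mathcal E_{kk}^2\Big].$$

Note that $h_k\le1/2$ and $h_k\le C\min\{(k/r)^2,(r/k)^2\}$. Under A2 we have $\eta\asymp r$, and by (4) $\eta/r\to1/4$ if $r\to\infty$.

The following three lemmas assume A1 and A2. They are proved in Sections 5.3–5.5.

**Lemma 5.** *(i) For large $n$ and $T$,*

$$\|\mathcal R\|_F^2+\|\mathcal D\|_F^2\le Cr\nu_*/n\qquad\text{and}\qquad\nu_*\ge c\min\{n,\kappa^4\}.$$

*(ii) If $r\to\infty$ and $\kappa\to\kappa_0<\infty$, then $\liminf\nu_*\ge\kappa_0^4/128$.*

**Lemma 6.** *We have $\hat\tau\to1$ in probability, and*

$$\hat\tau^2Q=Q_0+\nu_*+O_P\big(r^{-1/4}(1+\nu_*)^{1/2}\big)+o_P(1+\nu_*).$$

*Here $Q_0=O_P(1)$, and $Q_0\Rightarrow N(0,1)$ if $r\to\infty$.*

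**Lemma 7.** *Let $r\to\infty$ and $\kappa\to\kappa_0<\infty$, and put $\nu=\kappa_0^4/128$. There are priors for $(\Lambda,F)$ with the following property. The likelihood ratio $L$ of $\Delta X$ under the resulting mixture of $H_1(\rho)$ with $\sigma^2=\rho$, relative to $H_0$ with $\sigma=1$, satisfies $\limsup E_0L^2\le e^{\nu^2}$.*

To prove the theorem, it suffices to treat sequences with $\kappa\to\kappa_0\in[0,\infty]$. Put $\nu=\kappa_0^4/128$.

*Part (ii).* Under $H_0$ we have $\nu_*=0$. So $Q\Rightarrow N(0,1)$, and the critical value tends to $z_\alpha$.

Under any sequence of alternatives (5), pass to a subsequence on which $\nu_*$ has a limit in $[0,\infty]$. By Lemma 5, this limit is at least $\nu$. By Lemma 6, $Q$ is asymptotically normal with that mean and unit variance if the limit is finite, and $Q\to\infty$ in probability otherwise. The sequence was arbitrary, so the resulting bound is uniform over arrays (5). Integrating over $(e_1,e_T)$ gives

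$$\liminf\ \inf_{H_1(\rho)}P(Q>z)\ge\Phi(\nu-z)\qquad\text{for every }z. \tag{6}$$

This proves (ii).

*Part (i).* Only $\nu<\infty$ needs a proof. Take $L$ from Lemma 7, and let $L_*=\exp(\nu Z-\nu^2/2)$ with $Z$ standard normal. For $y>0$ define

$$J_n(y)=E_0(L-y)_+=\sup_\phi\{E_0L\phi-yE_0\phi\},$$

$$J(y)=E(L_*-y)_+=\sup_z\{\Phi(\nu-z)-y\Phi(-z)\},$$

where $\phi$ ranges over tests. The tests $1\{Q>z\}$ and (6) give $\liminf J_n(y)\ge J(y)$. By dominated convergence, $\int_0^\infty(J-J_n)_+\to0$. On the other hand, Lemma 7 gives

$$\limsup\int_0^\infty J_n=\tfrac12\limsup E_0L^2\le\tfrac12e^{\nu^2}=\int_0^\infty J .$$

Hence $\int|J_n-J|\to0$. The functions are 1-Lipschitz, so $J_n\to J$ pointwise.

The guaranteed power of any test $\phi$ is at most $E_0L\phi\le yE_0\phi+J_n(y)$. Take $y=\exp(\nu z_\alpha-\nu^2/2)$. If the size is at most $\alpha+o(1)$, the upper limit of this bound is at most $y\alpha+J(y)=\Phi(\nu-z_\alpha)$. □

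### 5.3 Proof of Lemma 5

The function $s$ is nondecreasing, and $\mu_k\le2$ exactly when $k\le K$. The normalization $E\hat\tau=1$ therefore implies that $\beta:=s(2)\le1$. Direct calculation gives

$$d_k=1-\beta+\beta\Big(1-\frac{\mu_k}2\Big)\frac{a}{a+\mu_k}\ \ge\ \Big(1-\frac{\mu_k}2\Big)\frac{a}{a+\mu_k}\ \ge0,\qquad k\le K. \tag{7}$$

*Part (i).* By A2 we may assume $\mu_{6r}\le1$. The sequence $d_k$ is nonincreasing. The function $\mu\mapsto\mu a/(a+\mu)$ is nondecreasing, so (7) also gives

$$d_k\le2(\mu_{6r}/\mu_k)\,d_{6r}\le2(6r/k)^2d_{6r},\qquad k\le6r .$$

The bounds on $h_k$ now yield $\|\mathcal D\|_F^2\le Crd_{6r}^2$.

The $5r$ entries of $\mathcal D$ with $r<k\le6r$ are at least $cd_{6r}$, and $\mathcal R$ has rank at most $3r$. By (F4), $\|\mathcal E\|_F^2\ge crd_{6r}^2$. Hence $\|\mathcal D\|_F\le C\|\mathcal E\|_F$, and then $\|\mathcal R\|_F\le C\|\mathcal E\|_F$. This proves the first claim.

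The second claim follows from $\nu_*\ge cnd_{6r}^2$ and

$$d_{6r}\ge\tfrac14\min\{1,a/\mu_{6r}\}\ge c\min\{1,\kappa^2/\sqrt n\}.$$

*Part (ii).* Fix $\epsilon\in(0,1/4)$ and let $\mathcal I=\{k:\epsilon r<k\le r/\epsilon\}$. Uniformly on $\mathcal I$, we have $\mu_k\to0$ and

$$\frac a{\mu_k}=(1+o(1))\frac{\kappa^2r^2}{\pi^2k^2\sqrt n}\to0 . \tag{8}$$

By (4) and (7), there is $x=(1-o(1))\kappa^2/(8\sqrt n)$ such that $h_kd_k\ge x\psi_k$ on $\mathcal I$. Thus $h_kd_k+x(1-\psi_k)\ge x$ on $\mathcal I$. Applying (F4) to the principal submatrices indexed by $\mathcal I$ gives

$$\big\|\mathcal E_{\mathcal I}-x\operatorname{diag}(1-\psi_k)_{k\in\mathcal I}\big\|_F^2\ge(|\mathcal I|-r-2)x^2 .$$

Expand the square. With $M=r^{1/4}-1$, use $-2x(1-\psi_k)\mathcal E_{kk}\le M\mathcal E_{kk}^2+x^2/M$. This gives

$$\nu_*\ge\frac{nx^2}{2\eta}\Big[\sum_{k\in\mathcal I}(2\psi_k-\psi_k^2)-r-2-\frac{|\mathcal I|}{M}\Big]\ \longrightarrow\ \frac{\kappa_0^4}{32}\Big[\int_\epsilon^{1/\epsilon}(2\psi-\psi^2)-1\Big].$$

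By (4), the last bracket tends to $1/4$ as $\epsilon\to0$. □

### 5.4 Proof of Lemma 6

We have $s_k\le1$ for $k\le K$, and $s_k\le s(4)\le2s(2)\le2$ for all $k$. Also

$$n\operatorname{Var}S_{kk}=2s_k^2+4s_k\|A_k\|^2/n\le4s_kES_{kk}.$$

The $S_{kk}$ are independent, so $\hat\tau-1=O_P((nT)^{-1/2})$. Lemma 5(i) and the rank bound give

$$\|\mathcal R\|_F^2+\|\mathcal D\|_F^2\le Cr\nu_*/n,\qquad\operatorname{tr}\mathcal R\le Cr\sqrt{\nu_*/n}. \tag{9}$$

*The off-diagonal sum.* For symmetric $n\times n$ matrices, write $B^\circ=B-n^{-1}(\operatorname{tr}B)I_n$ and $\langle B_1,B_2\rangle=\operatorname{tr}B_1B_2$. The first sum in (3) contributes $U/(2n\eta)$ to $\hat\tau^2Q$, where

$$U=\sum_{k\ne l}h_kh_l\big\langle(Y_kY_k')^\circ,(Y_lY_l')^\circ\big\rangle .$$

Decompose

$$(Y_kY_k')^\circ=(A_kA_k')^\circ+s_k\xi_k+\sqrt{s_k}\,\zeta_k,\qquad\xi_k=(g_kg_k')^\circ,\qquad\zeta_k=(A_kg_k'+g_kA_k')^\circ .$$

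Let $U_0=\sum_{k\ne l}h_kh_l\langle\xi_k,\xi_l\rangle$ and $Q_0=U_0/(2n\eta)$.

The traceless symmetric matrices form a space of dimension $p=(n+2)(n-1)/2$. On this space, $\xi_k$ has mean zero and covariance twice the identity. Therefore

$$\operatorname{Var}U_0=8p\sum_{k\ne l}h_k^2h_l^2 .$$

So $\operatorname{Var}Q_0$ is bounded, and it tends to one if $r\to\infty$.

Next, $\langle\xi_k,\xi_l\rangle=(g_k'g_l)^2-\|g_k\|^2\|g_l\|^2/n$ has fourth moment $O(n^4)$. The expected product of these inner products around a four-cycle is $16p$. The three sums in (F1) are thus $O(n^4r^2)$, $O(n^4r^3)$ and $O(n^2r^4)$, while $(\operatorname{Var}U_0)^2\asymp n^4r^4$. Hence $Q_0\Rightarrow N(0,1)$ when $r\to\infty$.

We now compare $U$ with $U_0$. Its mean is $EU=n^2\sum_{k\ne l}(\mathcal R_{kl}^2-\mathcal R_{kk}\mathcal R_{ll}/n)$. By (9),

$$\frac{EU}{2n\eta}=\frac n{2\eta}\sum_{k\ne l}\mathcal E_{kl}^2+O(r\nu_*/n). \tag{10}$$

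The part of $U-EU$ that is linear in $(\xi_k,\zeta_k)$ equals

$$2\sum_kh_k\langle B_k,s_k\xi_k+\sqrt{s_k}\zeta_k\rangle,\qquad B_k=\sum_{l\ne k}h_l(A_lA_l')^\circ .$$

We have $\|B_k\|_F\le n\|\mathcal R\|_F$ and $\operatorname{Var}\langle B_k,\zeta_k\rangle=4\|B_kA_k\|^2$. So this part has variance at most $Cn^2\|\mathcal R\|_F^2(r+n\operatorname{tr}\mathcal R)$.

The rest of $U-EU-U_0$ is a sum of uncorrelated terms, one for each unordered pair $\{k,l\}$. For these we use $|s_ks_l-1|\le d_k+d_l$ and

$$E\langle\xi_k,\zeta_l\rangle^2\le8n\|A_l\|^2,\qquad E\langle\zeta_k,\zeta_l\rangle^2=4E\|\zeta_kA_l\|^2\le C\big(\|A_k\|^2\|A_l\|^2+n(A_k'A_l)^2\big).$$

Their total variance is at most

$$Cn^2\big[r\|\mathcal D\|_F^2+r\operatorname{tr}\mathcal R+(\operatorname{tr}\mathcal R)^2+n\|\mathcal R\|_F^2\big].$$

Substituting (9) into both variance bounds gives

$$\operatorname{Var}\Big(\frac{U-U_0}{2n\eta}\Big)\le C\Big(\frac{\nu_*}r+\frac{(1+\nu_*)^{3/2}}{\sqrt n}\Big). \tag{11}$$

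*The diagonal sum.* Write $h_k(S_{kk}-1)=\mathcal E_{kk}+u_k$. The $u_k$ are independent and centred, with

$$n\operatorname{Var}u_k=2h_k^2s_k^2+4h_ks_k\mathcal R_{kk}.$$

They are quadratic polynomials in Gaussian variables, so $Eu_k^4\le C(\operatorname{Var}u_k)^2$. Put

$$H=\sum_k\big[n(\mathcal E_{kk}+u_k)^2-2h_k^2-n\mathcal E_{kk}^2\big].$$

By (9),

$$|EH|\le C\sqrt r\,(\|\mathcal D\|_F+\|\mathcal R\|_F)\le Cr\sqrt{\nu_*/n},$$

$$\operatorname{Var}H\le C\big[n\|\mathcal E\|_F^2(1+\|\mathcal R\|_F)+r+\|\mathcal R\|_F^2\big]\le Cr\big[1+\nu_*+\nu_*^{3/2}\sqrt{r/n}\,\big].$$

In particular, $n\sum_kh_k^2(S_{kk}-1)^2$ has mean $O(r(1+\nu_*))$. By Cauchy–Schwarz, replacing $\tau=1$ with $\tau=\hat\tau$ in $\sum_kh_k^2[n(S_{kk}-\tau)^2-2\tau^2]$ changes this sum by $O_P(r\sqrt{(1+\nu_*)/T})$.

Multiply by $r^{1/4}/(2\eta)\asymp r^{-3/4}$. The second sum in (3) then contributes

$$\frac{nr^{1/4}}{2\eta}\sum_k\mathcal E_{kk}^2+O_P\big(r^{-1/4}(1+\nu_*)^{1/2}\big)+o_P(1+\nu_*)$$

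to $\hat\tau^2Q$. Together with (10) and (11), this proves the lemma. □

### 5.5 Proof of Lemma 7

We need the following properties of a random projection, proved in Section 5.6. The approximation to its mean is known; see Dereziński et al. (2020).

**Lemma 8.** *Let $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_m)$, $m\ge3$, have entries in a fixed compact subset of $(0,\infty)$. Let $G$ be an $m\times q$ standard Gaussian matrix with $1\le q<m$. Let $P$ be the orthogonal projection on the column space of $\Gamma^{1/2}G$.*

*(i) The law of $P$ is invariant under conjugation by diagonal sign matrices, so $EP$ is diagonal. For every symmetric $B$,*

$$E\exp\{\operatorname{tr}B(P-EP)\}\le\exp(C\|B\|_F^2/m),$$

*where $C$ depends only on the compact set.*

*(ii) Let $m\to\infty$, with $q/m$ tending to a limit in $(0,1)$. Put $p_k=t\gamma_k/(1+t\gamma_k)$, where $t$ solves $\sum_kp_k=q$. Put $v_k=p_k(1-p_k)$ and $v=\sum_kv_k$. Then, uniformly over distinct $i,j,k,l$,*

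$$EP_{kk}=p_k+o(1),\qquad EP_{kl}^2=v_kv_l/v+o(m^{-1}),$$

$$EP_{ij}^2P_{kl}^2=v_iv_jv_kv_l/v^2+o(m^{-2}),\qquad EP_{ij}P_{jk}P_{kl}P_{li}=o(m^{-2}).$$

*The prior.* Fix $\epsilon\in(0,1/4)$. In this subsection $C$ may depend on $\kappa_0$, and $C_\epsilon$ may also depend on $\epsilon$. Work in an eigenbasis of $D$. Pad $D$ with zeros by setting $\delta_k=0$ for $k>N$. We construct a block diagonal $R$ with independent blocks.

- On the indices $k\le\epsilon r$, set $R=D$.
- Block $0$ consists of the indices $\epsilon r<k\le r/\epsilon$. It has $q_0=\lfloor(1-2\epsilon)r\rfloor$ and $\gamma_k=(r/k)^4$.
- Block $j\ge1$ consists of the indices $m_j<k\le2m_j$, where $m_j=2^{j-1}\lfloor r/\epsilon\rfloor$. It has $q_j=\lfloor\epsilon r2^{-j}\rfloor$ and $\gamma_k=1$. These blocks continue as long as $q_j\ge1$.
- On all later indices, set $R=0$.

Let $m_0$ be the size of block 0. On each block $j\ge0$, draw a projection $P_j$ of rank $q_j$ as in Lemma 8. With $D_j$ the corresponding block of $D$, set

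$$R_j=V_jP_jV_j,\qquad V_j=\big(D_j(EP_j)^{-1}\big)^{1/2}.$$

Then $ER_j=D_j$, and $R$ vanishes on the padded coordinates. Its rank is at most $\epsilon r+(1-2\epsilon)r+\epsilon r=r$.

Choose $F$ with $\Delta F\,\Delta F'=R$, and give $\Lambda$ independent standard normal entries. Given $R$, the rows of $\Delta X$ are i.i.d. $N(0,I_N+\Theta)$, where $\Theta=R-D$. On block $j$ we have $\Theta_j=V_j(P_j-EP_j)V_j$.

*Reduction to an exponential moment.* Lemma 4(i) gives $\sqrt n\,\delta_k\le C(r/k)^2$ for $k\ge2$. For $j\ge1$ we have $q_jm_j\ge r^2/8$ and $EP_j=(q_j/m_j)I$. For block 0 we use Lemma 8(ii). We obtain

$$\sqrt n\,\|V_j\|^2\le C\quad(j\ge1),\qquad\sqrt n\,\|V_0\|^2\le C_\epsilon .$$

The indices on which $R=0$ exceed $cr^2$. They contribute $O(r^{-2})$ to $n\|\Theta\|_F^2$. Since $\|P_j-EP_j\|\le1$ and $\|P_j-EP_j\|_F^2\le2q_j$, every realization satisfies

$$\|\Theta\|^2\le C_\epsilon/n,\qquad\|\Theta\|_F^2\le C_\epsilon r/n .$$

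Let a tilde denote an independent copy. Gaussian integration gives

$$E_0L^2=E\det(I-\Theta\tilde\Theta)^{-n/2}.$$

When $\|\Theta\tilde\Theta\|\le1/2$, the logarithmic series yields

$$-\log\det(I-\Theta\tilde\Theta)\le\operatorname{tr}\Theta\tilde\Theta+\|\Theta\tilde\Theta\|_F^2 .$$

Moreover, $n\|\Theta\tilde\Theta\|_F^2\le C_\epsilon r/n\to0$. Therefore

$$E_0L^2\le(1+o(1))\prod_{j\ge0}Ee^{f_j},\qquad f_j=\frac n2\operatorname{tr}\Theta_j\tilde\Theta_j . \tag{12}$$

Apply Lemma 8(i) conditionally on $\tilde P_j$, with $B=\frac n2V_j\tilde\Theta_jV_j$. For $j\ge1$ this gives

$$\log Ee^{f_j}\le Cq_j/m_j\le C\epsilon^24^{-j}.$$

The same argument gives $Ee^{2f_0}\le C_\epsilon$.

*The limit of $f_0$.* Drop the block index, so that $m\asymp r$. The number $t$ of Lemma 8 converges to the solution $t_\epsilon$ of

$$\int_\epsilon^{1/\epsilon}\frac{du}{1+u^4/t_\epsilon}=1-2\epsilon .$$

By (4) and monotonicity, $t_\epsilon\to64/\pi^4$ as $\epsilon\to0$. Hence $\nu_\epsilon:=\kappa_0^4/(2\pi^4t_\epsilon)\to\nu$.

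Put $b_k=\sqrt n\,\delta_k/EP_{kk}$. By Lemmas 4 and 8 and by (8), uniformly in $k$,

$$b_k=\kappa_0^2\gamma_k^{1/2}/(\pi^2p_k)+o(1).$$

In this notation,

$$f_0=\tfrac12\sum_{k,l}b_kb_l(P-EP)_{kl}(\tilde P-EP)_{kl}.$$

By Lemma 8(i), the terms with $k=l$ have a sum whose second moment is at most

$$C_\epsilon m^{-1}\sum_k\operatorname{Var}P_{kk}=O(1/m).$$

By sign invariance, the sum of the other terms has the law of $\sum_{k<l}\chi_k\chi_lB_{kl}$. Here the $\chi_k$ are independent random signs, $B_{kl}=b_kb_lP_{kl}\tilde P_{kl}$ for $k\ne l$, and $B_{kk}=0$.

Since $\gamma_kv_k^2/p_k^2=v_k/t$, Lemma 8(ii) gives

$$E\|B\|_F^2=\Big(\frac1v\sum_kb_k^2v_k^2\Big)^2+o(1)\ \longrightarrow\ 4\nu_\epsilon^2 .$$

Both $E\|B\|_F^4$ and $E\operatorname{tr}B^4$ are sums over four indices. Each term is a bounded coefficient times the square of a fourth mixed moment of off-diagonal entries of $P$. By Lemma 8(i), each term is $O(m^{-4})$, so the terms with a repeated index contribute $O(1/m)$. Applying Lemma 8(ii) to the remaining terms gives

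$$\operatorname{Var}\|B\|_F^2\to0,\qquad E\operatorname{tr}B^4\to0 .$$

Now condition on $B$. We have $\sum_{k,l,j}B_{kl}^2B_{kj}^2\le\operatorname{tr}B^4$, so all three sums in (F1) are $O(\operatorname{tr}B^4)=o_P(1)$. The conditional variance is $\|B\|_F^2/2$, which tends to $2\nu_\epsilon^2$ in probability. Thus $f_0\Rightarrow N(0,2\nu_\epsilon^2)$. When $\kappa_0=0$, this follows directly from the vanishing variance.

The bound on $Ee^{2f_0}$ gives uniform integrability, so $Ee^{f_0}\to e^{\nu_\epsilon^2}$. By (12),

$$\limsup E_0L^2\le\exp(\nu_\epsilon^2+C\epsilon^2).$$

Letting $\epsilon$ tend to zero sufficiently slowly completes the proof. □

### 5.6 Proof of Lemma 8

*Part (i).* Sign invariance is inherited from $G$. The column space of $G$ has the same law as that of $O_q$, the first $q$ columns of a uniform element $O$ of $SO(m)$. So we may take

$$P=\Gamma^{1/2}O_q(O_q'\Gamma O_q)^{-1}O_q'\Gamma^{1/2}.$$

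The eigenvalues of $O_q'\Gamma O_q$ lie between $\min\gamma_k$ and $\max\gamma_k$. The map $O\mapsto P$ is therefore $C$-Lipschitz in $\|\cdot\|_F$, and (F2) proves (i). In particular, every moment of $\sqrt m\,P_{kl}$ is bounded uniformly over $k\ne l$.

*Part (ii).* Let $g_k'$ now denote the rows of $G$. Take any sequence of four-element index sets $\mathcal J$, and put

$$W=\sum_k\gamma_kg_kg_k',\qquad W_{\mathcal J}=\sum_{k\notin\mathcal J}\gamma_kg_kg_k' .$$

By (F3), the spectra of $W/m$ and $W_{\mathcal J}/m$ lie in a fixed interval $[c,C]$ with probability tending to one. Let $\varphi(y)=1/y$ on this interval, extended continuously by constants outside it. Define

$$t_0=m^{-1}E\operatorname{tr}\varphi(W/m),\qquad z_0=m^{-2}E\operatorname{tr}\varphi^2(W/m).$$

Then $t_0\asymp1$ and $z_0\asymp1/m$. By interlacing, removing or resampling one $g_k$ changes each of the two traces by $O(1)$. The Efron–Stein inequality therefore yields

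$$\operatorname{tr}W_{\mathcal J}^{-1}=t_0(1+o_P(1)),\qquad\operatorname{tr}W_{\mathcal J}^{-2}=z_0(1+o_P(1)).$$

Consider the $4\times4$ matrix $M=(\sqrt{\gamma_k\gamma_l}\,g_k'W_{\mathcal J}^{-1}g_l)_{k,l\in\mathcal J}$. Condition on $W_{\mathcal J}$ and pass to its eigenbasis. Chebyshev's inequality gives $M_{kk}=t_0\gamma_k+o_P(1)$. By Lyapunov's theorem, the six variables $M_{kl}/\sqrt{\gamma_k\gamma_lz_0}$ with $k<l$ converge jointly to independent standard normals.

Woodbury's identity shows that the submatrix of $P$ indexed by $\mathcal J$ equals $I-(I+M)^{-1}$. Expanding around the diagonal of $M$ gives

$$P_{kk}=\frac{t_0\gamma_k}{1+t_0\gamma_k}+o_P(1),\qquad P_{kl}=\frac{M_{kl}}{(1+M_{kk})(1+M_{ll})}+O_P(m^{-1}).$$

The corresponding moments converge by part (i). They do so uniformly in the indices, because the sequence $\mathcal J$ was arbitrary.

It remains to identify $t_0$ and $z_0$. Taking expectations in $\operatorname{tr}P=q$ gives $t_0=t+o(1)$. The off-diagonal entries are therefore asymptotically independent centred normals with variances $v_kv_lz_0/t^2$. Since $P^2=P$,

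$$\sum_{k\ne l}P_{kl}^2=\sum_kP_{kk}(1-P_{kk}).$$

Taking expectations gives $v^2z_0/t^2=v(1+o(1))$. The asymptotic variances are thus $v_kv_l/v$, and all four statements follow. □

### 5.7 Proofs of Proposition 2 and Corollary 3

For Proposition 2(i), use standard normal loadings and $\sigma^2=\rho$. Let $R$ be the truncation of $D$ to its $r$ largest eigenvalues. In the eigenbasis of $D$, the resulting law differs from the null only in that the coordinates $k>r$ have variance $1-\delta_k$.

Put $y_k=\delta_k/(1-\delta_k)$, so that $y_k\le a/\mu_{k-1}$ by Lemma 4(i). The Kullback–Leibler divergence of the null from this law is

$$\frac n2\sum_{k>r}\big(y_k-\log(1+y_k)\big)\le\frac{na^2}4\sum_{k=r}^{T-2}\mu_k^{-2}.$$

Pinsker's inequality proves (i).

For (ii), suppose first that $\kappa\to0$. On subsequences with $r\to\infty$, apply Theorem 1. On subsequences with bounded $r$, the bound in (i) is $\alpha+O(\kappa^2)$, because $\mu_k\ge4k^2/N^2$. Suppose next that $\kappa\to\infty$. Lemmas 5(i) and 6 give $Q\to\infty$ in probability along every sequence of alternatives (5), while $Q=O_P(1)$ under $H_0$. This proves (ii).

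For Corollary 3, suppose that $r/n^{1/4}\to\infty$. Choose $\rho$ with $T(1-\rho)=(r/n^{1/4})^{1/2}$. Then $\kappa\to0$, and Lemma 7 gives $E_0(L-1)^2\to0$. So the errors are concealable.

Conversely, suppose that $r/n^{1/4}$ is bounded along a subsequence. Then $T(1-\rho)\to\infty$ forces $\kappa\to\infty$ along it, and Proposition 2(ii) rules out concealment.

Finally, standard random walks satisfy $\|X-\bar X\|_F^2/(nT^2)\to1/6$ in probability (OW, Lemma 6). They also satisfy $\|\Delta X\|_F^2/(nN)\to1$. Both limits carry over to any concealing model. The second forces $\sigma$ to stay bounded, because each increment of $X$ is conditionally Gaussian with covariance $\sigma^2I_n$ given $(\Lambda,F)$ and the past. Hence

$$E\|e-\bar e\|_F^2\le nT\sigma^2/(1-\rho^2)=o(nT^2),$$

and Markov's inequality completes the proof. □
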